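# Universality of the Monoculture Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when a shared ranking algorithm harms the firms that adopt it. In the hiring model of Kleinberg and Raghavan (2021), a more accurate algorithm can be a dominant strategy and still yield lower welfare than independent human evaluators. They asked whether this paradox occurs for every candidate distribution and every human accuracy in two cases: more than two firms under Mallows noise, and more than three candidates under Gaussian noise. We answer both questions. The first answer is negative: for every number of firms $k\ge3$ and every human accuracy, there are candidates for which monoculture improves welfare whenever it is an equilibrium. We also show that, in a market of fixed size, the paradox always occurs at low accuracy, and we give an explicit criterion at high accuracy. The second answer is positive: with two firms, the Gaussian paradox holds for any number of candidates. Two is the only number of firms for which this is true.

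## 1 Introduction

*Algorithmic monoculture* is the situation in which many decision makers rely on the same predictive model. Kleinberg and Raghavan (2021) formalized it as a hiring game, in which each firm ranks the candidates either with its own human evaluator or with an algorithm common to all firms. They discovered an analogue of Braess' paradox: the algorithm can be more accurate than the humans, and strictly dominant for each firm, although all firms would be better off without it.

Their result is strong because it needs no special instance. With two firms and Mallows rankings, an algorithm causing the paradox exists for *every* distribution of candidate values and *every* human accuracy. We call this property *universality*. Under Gaussian noise they proved it for two firms and three candidates. They left two questions open:

1. Is the paradox universal under Mallows noise for more than two firms (their Section 4)?
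2. Does the Gaussian result extend to more than three candidates (their Section 3.1)?

In this paper, we show that the answers are no and yes, respectively. In both models, universality for all numbers of candidates holds for two firms and for no larger number. For Mallows rankings we also determine what remains of the paradox with many firms, at low and at high accuracy.

Section 2 reviews earlier work, and Section 3 describes the game and the two ranking models. The results are stated in Section 4, and Section 5 lists what remains open. The supplementary material contains the proofs.

## 2 Related Work

The closest work is that of Kleinberg and Raghavan (2021). They derive the two-firm paradox from two conditions, a *preference for the first position* and a *preference for weaker competition*. Our two-firm proof follows this reduction. It also extends their comparison of truncated and untruncated scores beyond three candidates. For more than two firms, they give a numerical example with three firms and four candidates.

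Kleinberg, Sinanaj and Tardos (2026) allow any number of firms and prove a tight bound of 2 on the price of anarchy for nonnegative values. This limits the size of the welfare loss, but does not decide whether a loss occurs. Peng and Garg (2024) compare monoculture and independent evaluation in large two-sided markets. Our question concerns finite markets and also requires that adopting the algorithm be rational.

Other work addresses strategic responses to a shared score (Baek et al., 2025), homogeneous outcomes for individuals (Bommasani et al., 2022), and normative objections to monoculture (Hedden and Raghavan, 2026). Donahue et al. (2024) use the same two ranking models to study cooperation between a human and an algorithm.

## 3 Preliminaries

### 3.1 Basic Setting and Notation

There are $k\ge2$ firms and $n>k$ candidates, indexed by $[n]=\{1,\dots,n\}$. The candidates' values $x_1>\dots>x_n$ are drawn from a distribution $\mathcal D$ with finite means $\bar x_i$. We write $d_i=\bar x_i-\bar x_{i+1}$.

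Each firm chooses the algorithm ($A$) or its own human evaluator ($H$). All users of $A$ receive the same ranking. Given the values, this ranking and the human rankings are independent, and all humans have the same accuracy. The firms move in uniformly random order, and each hires the first available candidate in its ranking. Its payoff is the expected value of this hire.

For a word $\sigma\in\{A,H\}^t$, let $U_\sigma$ be the expected value hired at position $t$ when positions $1,\dots,t$ use $\sigma$. Define
$$
W_A=\sum_{t=1}^k U_{A^t},\qquad W_H=\sum_{t=1}^k U_{H^t},\qquad V=\sum_{t=1}^k U_{A^{t-1}H}.
$$
Thus $W_A$ and $W_H$ are the welfare of the profiles all-$A$ and all-$H$. A firm that deviates from all-$A$ earns $V/k$, so all-$A$ is a Nash equilibrium exactly when $W_A\ge V$.

### 3.2 The Mallows Model

At accuracy $\phi>1$, a ranking $\pi$ has probability proportional to $\phi^{-\mathrm{inv}(\pi)}$, where $\mathrm{inv}(\pi)$ counts the wrongly ordered pairs (Mallows, 1957). Payoffs depend on $\mathcal D$ only through $\bar x$. We put
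$$
q=1/\phi_H,\qquad a=1/\phi_A,\qquad Z_m=1+q+\dots+q^{m-1}.
$$
The following standard facts, stated for accuracy $1/q$, follow by splitting the inversion count (Fligner and Verducci, 1986; Doignon et al., 2004).

- **(M1)** Read the ranking from the top. When $m$ candidates remain, the next one is worse than exactly $g$ of them with probability $q^g/Z_m$, independently of the earlier steps.
- **(M2)** Candidate $n$ is preceded by exactly $s$ others with probability $q^{n-1-s}/Z_n$. Independently of this, the order of $[n-1]$ is Mallows.
- **(M3)** The first $s$ candidates form the set $S$ with probability proportional to $\prod_{i\in S}q^i$.
- **(M4)** The order of $\{t,\dots,n\}$ is Mallows and is independent of the positions of $1,\dots,t-1$.

### 3.3 The Gaussian Model

At accuracy $\theta>0$, candidates are ranked by decreasing scores $Y_i=\theta x_i+\varepsilon_i$, where the $\varepsilon_i$ are independent standard normal variables (Thurstone, 1927). The two accuracies are denoted by $\theta_H$ and $\theta_A$.

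## 4 The Universality Problem

### 4.1 Paradoxical and Benign Instances

An *instance* consists of $k$, $n$, $\mathcal D$ and the human accuracy. We distinguish two kinds of instances.

- An instance is *paradoxical* if, for some algorithm more accurate than the humans, $A$ is strictly dominant and $W_A<W_H$.
- An instance is *benign* if $\max\{W_A,V\}>W_H$ for every algorithm at least as accurate as the humans.

The paradox is *universal* for $(k,n)$ if all instances of this size are paradoxical.

*Remark 1.* In a benign instance, $W_A\ge V$ implies $W_A>W_H$. Such an instance therefore excludes the paradox even if dominance is weakened to Nash equilibrium.

### 4.2 Mallows Rankings

Our first theorem answers Question 1.

**Theorem 4.1 (Three or more firms).** *Let $k\ge3$ and $\phi_H>1$. For all sufficiently large $n$, there are deterministic values $x_1>\dots>x_n$ for which the instance is benign.*

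*Remark 2.* At equal accuracy, one algorithmic predecessor removes the same candidate, in distribution, as one human predecessor. Two algorithmic predecessors, however, remove weaker candidates than two humans. From the third position on, this can give a deviator an advantage. The proof uses a single bad candidate, whose chance of being hired is so sensitive to accuracy that $W_A$ overtakes $W_H$ before the advantage disappears.

If the size of the market is fixed first, the paradox does extend to any number of firms, provided the evaluators are noisy enough.

**Theorem 4.2 (Low accuracy).** *Let $n>k\ge2$, and define*
$$
r_t=\frac{n+1}{n+2-t},\qquad
\rho_1=\frac{\sum_{t=1}^k(n-t)r_t}{\sum_{t=1}^k(n-t)},\qquad
\rho_2=\frac1k\sum_{t=1}^k r_t .
$$
*Then $1<\rho_1<\rho_2$. For each $\rho\in(\rho_1,\rho_2)$ there is $\phi_0=\phi_0(k,n,\rho)>1$ with the following property. For all $\phi_H\in(1,\phi_0)$ and all $\mathcal D$, the choice $\phi_A=\phi_H^{\rho}$ makes $A$ strictly dominant and gives $W_A<W_H$.*

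*Remark 3.* For $k=3$ and $n=4$, the interval is $(43/36,\,47/36)$. The numerical example of Kleinberg and Raghavan has $\phi_H=1.75$ and $\phi_A=2$. Its exponent $\rho\approx1.24$ lies in this interval.

For accurate evaluators, the answer depends on the candidates.

**Theorem 4.3 (High accuracy).** *Fix $n>k\ge2$ and $\mathcal D$, and define*
$$
c_1=1+\frac{\bar x_2-\bar x_k}{\bar x_1-\bar x_{k+1}},\qquad
c_2=1+\frac{\bar x_{k-1}-\bar x_k}{\bar x_k-\bar x_{k+1}}.
$$

*(i) If $c_1<c<c_2$, then for all sufficiently large $\phi_H$, the choice $\phi_A=\phi_H+c$ makes $A$ strictly dominant and gives $W_A<W_H$.*

*(ii) If $c_1>c_2$, then the instance is benign for all sufficiently large $\phi_H$.*

**Example 1.** The table evaluates this criterion for three distributions. In the last row $d_i=1/(n-i)$, so the paradox can fail even for independent, identically distributed values.

| Values | $(k,n)$ | $c_1$ | $c_2$ | At high accuracy |
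|---|---|---|---|---|
| i.i.d. uniform | any | $2-2/k$ | $2$ | paradoxical |
| $(7,6,4,3,0)$ | $(4,5)$ | $10/7$ | $4/3$ | benign |
| i.i.d. $-\mathrm{Exp}(1)$ | $(6,7)$ | $32/21$ | $3/2$ | benign |

The expansion behind Theorem 4.3 also shows that counterexamples do not require many candidates.

**Corollary 4.4.** *Under Mallows noise, a benign instance exists for every $n>k\ge3$ with $(k,n)\ne(3,4)$.*

### 4.3 Gaussian Rankings

For Gaussian noise we obtain a complete classification. Its first part answers Question 2.

**Theorem 4.5 (Gaussian noise).** *Let $n>k\ge2$ and $\theta_H>0$.*

*(i) If $k=2$, the instance is paradoxical for every $\mathcal D$.*

*(ii) If $k\ge3$, the instance is benign for some $\mathcal D$ supported on two value vectors.*

*In particular, the paradox is universal for $(k,n)$ if and only if $k=2$.*

*Remark 4.* The difficulty in (i) is that improving a candidate can lower the expected value of a noisy choice, because a mediocre candidate is hired by mistake more often than a hopeless one. A rival that takes better candidates is therefore not obviously more harmful. We prove monotonicity only for the candidates whose chance of being hired grows with the rival's accuracy, and show that this suffices.

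## 5 Conclusion

We have answered both questions of Kleinberg and Raghavan on the universality of the monoculture paradox. With two firms it holds for any number of candidates, under Gaussian as well as Mallows noise. With three or more firms, both models have benign instances at every human accuracy.

Two boundary cases of the Mallows model are not decided here: universality for the single pair $(k,n)=(3,4)$, and the case $c_1=c_2$ of Theorem 4.3. It would also be interesting to characterize the noise distributions for which the two-firm paradox is universal.

## References

Baek, J., Bastani, H., and Chen, S. Strategic hiring under algorithmic monoculture. arXiv:2502.20063, 2025.

Bommasani, R., Creel, K., Kumar, A., Jurafsky, D., and Liang, P. Picking on the same person: Does algorithmic monoculture lead to outcome homogenization? *NeurIPS*, 2022.

Doignon, J.-P., Pekeč, A., and Regenwetter, M. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika*, 69, 2004.

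Donahue, K., Gollapudi, S., and Kollias, K. When are two lists better than one? Benefits and harms in joint decision-making. *AAAI*, 2024.

Fligner, M. and Verducci, J. Distance based ranking models. *Journal of the Royal Statistical Society B*, 48, 1986.

Hedden, B. and Raghavan, M. Algorithmic monoculture and its critics. arXiv:2604.06047, 2026.

Kleinberg, J. and Raghavan, M. Algorithmic monoculture and social welfare. *PNAS*, 118(22), 2021. Section and theorem numbers refer to arXiv:2101.05853.

Kleinberg, R., Sinanaj, E., and Tardos, É. Price of anarchy of algorithmic monoculture. arXiv:2604.00444, 2026.

Mallows, C. L. Non-null ranking models I. *Biometrika*, 44, 1957.

Peng, K. and Garg, N. Monoculture in matching markets. *NeurIPS*, 2024.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Thurstone, L. L. A law of comparative judgment. *Psychological Review*, 34, 1927.

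# Supplementary Material

## A Proof of Theorem 4.1

### A.1 Notation and auxiliary results

Let $T_t$ be the set hired at the first $t$ positions. The *lag* $g_t$ is the number of available candidates better than the one hired at position $t$. For sets of equal size, write $T\succeq T'$ if $|T\cap[h]|\ge|T'\cap[h]|$ for all $h$. Equivalently, for each $j$, the $j$th smallest element of $T$ is at most that of $T'$.

**Lemma A.1.** *In the Mallows model, let $(g'_t,T'_t)$ come from all-$A$ at accuracy $\phi$. Let $(g_t,T_t)$ come either from all-$A$ at accuracy at least $\phi$, or from all-$H$ at accuracy $\phi$. The processes can be coupled so that $g_t\le g'_t$ and $T_t\succeq T'_t$ for all $t$.*

*Proof.* We claim that, conditionally on the earlier hires,
$$
\mathbb P(g_t=g+1)\le\phi^{-1}\,\mathbb P(g_t=g).
$$
For all-$A$ this follows from (M1). For all-$H$ we use a standard exchange argument (cf. Kleinberg et al., 2026, Proposition 1). Let $i<j$ be consecutive available candidates. In a ranking whose first available candidate is $j$, exchange $i$ and $j$. This map is injective, makes $i$ the first available candidate, and lowers the inversion count by at least one. The claim follows.

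By (M1), $g'_t$ satisfies the same relation with equality on its support. Hence $g_t$ is smaller than $g'_t$ in the likelihood ratio order, and thus stochastically. At each position, apply the two conditional quantile functions to a common uniform variable. This gives $g_t\le g'_t$.

The number $N_t=|[h]\setminus T_t|$ satisfies $N_t=N_{t-1}-\mathbf 1\{g_t<N_{t-1}\}$. The right side is nondecreasing in both $N_{t-1}$ and $g_t$, so induction gives $T_t\succeq T'_t$. ∎

All our benign instances are obtained from the next test.

**Lemma A.2.** *In either model, suppose there is a finite accuracy $\tau$ above the human accuracy such that*

*(a) $V>W_H$ for all algorithmic accuracies from the human accuracy to $\tau$, inclusive;*

*(b) $W_A>W_H$ at algorithmic accuracy $\tau$.*

*Then the instance is benign. If (a) and (b) hold for a finitely supported $\mathcal D$ with tied values, they also hold after a sufficiently small perturbation that breaks the ties.*

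*Proof.* For the first claim it suffices that $W_A$ is nondecreasing in the algorithm's accuracy. For Mallows rankings this follows from Lemma A.1. For Gaussian rankings, fix the noise. The hired set maximizes $\theta\sum_{i\in T}x_i+\sum_{i\in T}\varepsilon_i$ over $k$-sets $T$, so its total value is nondecreasing in $\theta$.

The second claim holds because (a) and (b) are strict inequalities between continuous functions of the values and the accuracy, over a compact range of accuracies. For tied values, the Mallows reference order is kept as $1,\dots,n$. ∎

### A.2 Proof of the theorem

By Lemma A.2 we may use $x=(0,\dots,0,-1)$. For $|T|\le k-1$, let $\psi(T)$ be the probability that a human hires candidate $n$ when $T$ is gone. If $n\in T$, then $\psi(T)=0$. Otherwise (M2) gives
$$
\psi(T)=w\sum_{s=0}^{|T|}q^{-s}P_s(T),\qquad w=\frac{q^{n-1}}{Z_n}, \tag{1}
$$
where $P_s(T)$ is the probability that the first $s$ candidates of a Mallows ranking of $[n-1]$ all lie in $T$.

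By (M3), $P_s(T)$ is a positive multiple of the $s$th elementary symmetric polynomial in $(q^i)_{i\in T}$. Each term of (1) is therefore monotone with respect to $\succeq$. Since $T\succeq T'$ and $n\in T$ imply $n\in T'$, we obtain $\psi(T)\ge\psi(T')$ whenever $T\succeq T'$. Also $0\le\psi\le wK$, where $K=kq^{-k}$.

Let $T_r^H$ and $T_r^A$ be the hired sets under all-$H$ and all-$A$. Then
$$
-W_H=\sum_{r=0}^{k-1}\mathbb E\,\psi(T_r^H),\qquad
-V=\sum_{r=0}^{k-1}\mathbb E\,\psi(T_r^A),\qquad
-W_A\le a^{n-k}. \tag{2}
$$
The last bound follows by summing (M2), at accuracy $1/a$, over $s<k$.

*Step 1: equal accuracies.* Let $a=q$ and use the coupling of Lemma A.1. Then $\psi(T_r^H)\ge\psi(T_r^A)$ for every $r$. Since $k\ge3$, the sums in (2) contain the term $r=2$, for which we find a gap.

The first hires coincide, and both equal candidate 2 with probability $q/Z_n\ge q(1-q)$. Given this, the human process hires candidate 1 next and the algorithmic process does not with probability
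$$
\frac1{Z_n}+\frac{q}{Z_nZ_{n-1}}-\frac1{Z_{n-1}}
=\frac{q-q^{n-1}}{Z_nZ_{n-1}}\ge q(1-q)^3 .
$$
On this event $T_2^H=\{1,2\}$ and $T_2^A=\{2,j\}$ with $j\ge3$. The term $s=1$ of (1) gives
$$
\psi(\{1,2\})-\psi(\{2,j\})\ge \frac{w\,(1-q^{j-1})}{q\,Z_{n-1}}\ge \frac{w(1-q)^2}{q},
$$
which also holds for $j=n$. Hence $V-W_H\ge w\eta$ at $a=q$, where $\eta=q(1-q)^6$.

*Step 2: nearby accuracies.* Let $a\le q$. By (M1), an algorithmic lag is a geometric variable reduced modulo the number of available candidates. Generate this variable as the number of independent uniforms preceding the first one that exceeds $a$. Replacing $a$ by $q$ changes it with probability $(q-a)/(1-a)\le(q-a)/(1-q)$.

By (2), $V$ therefore differs from its value at $a=q$ by at most $wKk^2(q-a)/(1-q)$. Put
$$
\delta=\frac{\eta(1-q)}{2Kk^2}\in(0,q),
$$
which does not depend on $n$. Then $V>W_H$ for all $a\in[q-\delta,q]$.

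*Step 3: welfare.* The term $r=0$ in (2) gives $-W_H\ge w\ge(1-q)q^{n-1}$. At $a=q-\delta$ we have $-W_A\le(q-\delta)^{n-k}$, which is smaller for all large $n$. Lemma A.2 completes the proof. ∎

## B Proof of Theorem 4.2

The numbers $r_t$ increase strictly from $r_1=1$, while the weights $n-t$ are positive and strictly decreasing. Hence $1<\rho_1<\rho_2$.

Write $\phi_H=e^\beta$ and $\phi_A=e^{\rho\beta}$, and let $\beta_R\in\{\beta,\rho\beta\}$ be the logarithm of the accuracy of ranking $R$. At $\beta=0$ all rankings are uniform. In that case we generate each $R$ by sorting independent uniform scores $\xi_i^R\in[0,1]$ in decreasing order, and we write $\mathbb E_0$ for the expectation.

**Lemma B.1.** *Let $J$ be the last hire under the word $\sigma$. As $\beta\to0$,*
$$
U_\sigma=\frac1n\sum_i\bar x_i+C\sum_R\beta_R\,\mathbb E_0\big[2\xi_J^R-1\big]+O(\beta^2),
\qquad C=\frac{n+1}{2n(n-1)}\sum_{i<j}(\bar x_i-\bar x_j).
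$$

*Proof.* Let $s_{ij}=1$ if $R$ places $i$ above $j$, and $s_{ij}=-1$ otherwise. Differentiating the Mallows probabilities at the uniform distribution gives
$$
\frac{\partial U_\sigma}{\partial\beta_R}
=-\mathrm{Cov}_0\big(\bar x_J,\mathrm{inv}(R)\big)
=\frac12\sum_{i<j}\mathbb E_0[\bar x_J\,s_{ij}].
$$
At $\beta=0$ the process is invariant under relabeling the candidates. So $\mathbb E_0[\mathbf 1\{J=l\}s_{ij}]=0$ for $l\notin\{i,j\}$. If $p$ is the position of $J$ in $R$, the same symmetry gives
$$
\mathbb E_0[\mathbf 1\{J=i\}s_{ij}]=-\mathbb E_0[\mathbf 1\{J=j\}s_{ij}]=\frac{\mathbb E_0[n+1-2p]}{n(n-1)}.
$$
Given all rankings, $\xi_J^R$ has mean $1-p/(n+1)$. Substituting this proves the lemma. ∎

*Proof of Theorem 4.2.* Work at $\beta=0$. Let $B_R$ be the $R$-score of the latest candidate hired through $R$, or $1$ if there is none. Condition on the hires so far and on their scores in the rankings that hired them. The scores of the available candidates are then independent, and their $R$-scores are uniform on $[0,B_R]$.

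At position $t$ there are $m_t=n-t+1$ available candidates. The hire's $R$-score thus has conditional mean $B_R\,m_t/(m_t+1)$ if $R$ is used, and $B_R/2$ otherwise. In particular, the mean $v_t$ of the algorithm's threshold before position $t$ satisfies
$$
v_t=\prod_{s<t:\ \sigma_s=A}\frac{m_s}{m_s+1}\ \ge\ \prod_{s<t}\frac{m_s}{m_s+1}=\frac1{r_t}.
$$

Let the firm at position $t$ switch from $H$ to $A$. In Lemma B.1, only the terms of the algorithm and of the firm's own evaluator change. Up to $O(\beta^2)$, the firm gains
$$
C\beta\,\frac{m_t-1}{m_t+1}\,(\rho v_t-1)\ \ge\ \frac{C\beta}{n+1}(n-t)(\rho-r_t).
$$
The average of this bound over $t$ is positive because $\rho>\rho_1$. So $A$ is strictly dominant for small $\beta$.

For the welfare, note that the sum of $2\xi_i^R-1$ over all candidates has mean zero. Its sum over the hired candidates therefore has mean $(n-k)(1-\mathbb E_0B_R)$, where $B_R$ is the final threshold. Under all-$A$ we have $1-\mathbb E_0B_R=k/(n+1)$. For the human at position $t$ it equals $1/(m_t+1)=r_t/(n+1)$. Hence
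$$
W_H-W_A=C\beta\,\frac{n-k}{n+1}\sum_{t=1}^k(r_t-\rho)+O(\beta^2),
$$
which is positive for small $\beta$ because $\rho<\rho_2$.

Finally, all these differences are linear in $\bar x$ and vanish on constant vectors. Up to a constant, $\bar x=\sum_{h<n}d_h\mathbf 1_{[h]}$ with $d_h>0$. Each of the $n-1$ vectors $\mathbf 1_{[h]}$ has $C>0$, so a threshold $\phi_0$ that works for all of them works for every $\mathcal D$. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4

Let $\phi_A=\phi_H+c$, where $c\ge0$ ranges over a bounded interval, so that $a=q-cq^2+O(q^3)$. Error terms refer to $q\to0$ and are uniform in $c$.

For a word $\sigma$, let $q_t=a$ if $\sigma_t=A$, and $q_t=q$ otherwise. Let $\chi_t=\mathbf 1\{\sigma_{t-1}=\sigma_t=A\}$, with $\chi_1=0$ and $d_0=0$. The loss of the first $t$ hires is
$$
\Lambda_t=\sum_{i\le t}\bar x_i-\mathbb E\sum_{i\in T_t}\bar x_i .
$$

**Lemma C.1.** *For every word $\sigma$ and every $t\le k$,*
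$$
\mathbb P(T_t\ne[t])=q_t+\big(\chi_t-\mathbf 1\{t=n-1\}\big)q^2+O(q^3), \tag{3}
$$
$$
\Lambda_t=d_tq_t+\big(\chi_t(d_{t-1}+d_t)+\kappa_t\big)q^2+O(q^3), \tag{4}
$$
*where $\kappa_t$ depends on neither $\sigma$ nor $c$.*

*Proof.* Let $N$ be the total number of inversions in the rankings used. Since $\mathbb P(N\ge3)=O(q^3)$, we may disregard this event.

A hire with lag $g$ exhibits $g$ inversions in its ranking, and different hires exhibit different inversions. So $\sum_s g_s\le N$. Call a pair *skipped* if it consists of a hired candidate and a better available one. After position $t-1$ there are at most $\sum_{s<t}g_s$ skipped pairs. The possible sets $T_{t-1}$ are therefore:

- $[t-1]$, with no skipped pair;
- $[t-2]\cup\{t\}$, with one;
- $[t-2]\cup\{t+1\}$ and $[t]\setminus\{t-2\}$, with two.

Consequently $T_t\ne[t]$ can arise in only three ways, of which the last two require $t\ge2$. We compute their probabilities by induction on $t$.

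*Case 1: $T_{t-1}=[t-1]$ and $g_t\ge1$.* By induction, $\mathbb P(T_{t-1}=[t-1])=1-\mathbf 1\{t\ge2\}q+O(q^2)$. This event depends only on the positions of $1,\dots,t-1$ in the rankings. By (M4), the conditional law of $g_t$ is the one in (M1), with parameter $q_t$ and $n-t+1$ candidates. So the case has probability
$$
q_t-\mathbf 1\{t\ge2\}q^2-\mathbf 1\{t=n-1\}q^2+O(q^3).
$$
The loss is $d_t$. If $t\le n-2$, the subcase $g_t=2$ has probability $q^2+O(q^3)$ and adds $d_{t+1}$ to the loss.

*Case 2: $T_{t-1}=[t-2]\cup\{t+1\}$ and $g_t=0$.* Hiring $t+1$ before position $t-1$ would need a lag of at least three. So, on $\{N\le2\}$, this is the event that $T_{t-2}=[t-2]$ and $g_{t-1}=2$. By Case 1 it has probability $q^2+O(q^3)$. The loss is $d_t$.

*Case 3: $T_{t-1}=[t-2]\cup\{t\}$ and $g_t=1$.* The ranking used at position $t$ places $t+1$ above $t-1$, which takes at least two inversions. All other rankings are then error-free. Candidate $t$ was hired while $t-1$ was available, so it was hired through the same ranking. That ranking must be
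$$
(1,\dots,t-2,\ t,\ t+1,\ t-1,\ t+2,\dots,n),
$$
and it must be used at both positions $t-1$ and $t$. This is possible exactly when $\chi_t=1$. So the case has probability $\chi_tq^2+O(q^3)$. The loss is $d_{t-1}+d_t$.

Adding the three cases gives (3) and (4), with $\kappa_t=d_{t+1}$ for $t\le n-2$ and $\kappa_{n-1}=-d_{n-1}$. ∎

*Proof of Theorem 4.3.* A switch from $H$ to $A$ at position $t$ leaves $\Lambda_{t-1}$ unchanged. By (4), the switching firm gains
$$
q^2\Big(c\,d_t-\mathbf 1\{t\ge2,\ \sigma_{t-1}=A\}(d_{t-1}+d_t)\Big)+O(q^3).
$$
Note that $\sum_{t=2}^k(d_{t-1}+d_t)=c_1\sum_{t=1}^kd_t$. Averaging over $t$, the gain against any profile of rivals is at least
$$
\frac{q^2}{k}\,(\bar x_1-\bar x_{k+1})(c-c_1)+O(q^3), \tag{5}
$$
with equality against all-$A$. Taking $t=k$ in (4) gives
$$
W_H-W_A=q^2d_k(c_2-c)+O(q^3). \tag{6}
$$
Part (i) follows from (5) and (6).

For (ii), the gain against all-$A$ is $(W_A-V)/k$. Hence
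$$
V-W_H=q^2\big[(\bar x_1-\bar x_{k+1})(c_1-c)-d_k(c_2-c)\big]+O(q^3).
$$
The bracket is decreasing in $c$ and positive at $c=c_2$. It is therefore positive on $[0,c_0]$ for some $c_0>c_2$. By (6), $W_A>W_H$ at $c=c_0$ for small $q$. So Lemma A.2 applies. ∎

*Proof of Corollary 4.4.* If $k\ge4$, take $d_2=d_k=1$ and all other gaps small. Then $c_1$ is close to $3/2$ and $c_2$ is close to $1$, so Theorem 4.3(ii) applies.

Now let $k=3$ and $m=n-3\ge2$. Take $x=(0,\dots,0,-1)$ and use the notation of Section A.2. By (M1) and (M4), $\psi([r])=q^{n-r-1}/Z_{n-r}$. Every other $r$-set $T\subseteq[n-1]$ has $P_r(T)=O(q)$, so (1) gives $\psi(T)=O(q^{n-r})$. Then (2) and (3) yield
$$
-W_H=(1-q)^2q^m+q^{m+1}+O(q^{m+2})=q^m\big(1-q+O(q^2)\big).
$$
At $c=3/4$ we have $-W_A\le a^m=q^m\big(1-\tfrac34mq+O(q^2)\big)$. Since $m\ge2$, this gives $W_A>W_H$ for small $q$.

For $r\in\{1,2\}$, both $T_r^A$ and $T_r^H$ equal $[r]$ with probability $1-q+O(q^2)$, and equal $[r-1]\cup\{r+1\}$ with probability $q+O(q^2)$. Their laws thus differ by $O(q^2)$. Moreover, $\psi=O(q^{m+1})$ on every set of size at most two other than $[2]$. By (2) and (3),
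$$
V-W_H=\big(\mathbb P(T_2^H=[2])-\mathbb P(T_2^A=[2])\big)q^m+O(q^{m+3})=(1-c)\,q^{m+2}+O(q^{m+3}).
$$
For small $q$ this is positive on $c\in[0,3/4]$, and Lemma A.2 applies. ∎

## D Proof of Theorem 4.5

### D.1 Notation

Let $f$ and $F$ be the standard normal density and distribution function. For fixed values $x$ and accuracy $\theta$, write $f_i(y)=f(y-\theta x_i)$ and $F_i(y)=F(y-\theta x_i)$.

For a nonempty set $S$, let $M_S$ be its largest score and $X_S$ the value of the candidate attaining it. Put $u(S)=\mathbb EX_S$ and $b_i=u([n]\setminus\{i\})$. Let $p_i(\theta)$ be the probability that $i$ is ranked first.

We use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others.

### D.2 Core lemmas and proof of the theorem

**Lemma D.1.** *The function $\mu_S(y)=\mathbb E[X_S\mid M_S=y]$ is nondecreasing. If the values in $S$ are not all equal, then $\mathbb E[X_S\mid M_S<y]<u(S)$ for every real $y$.*

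In the next two lemmas, $n\ge3$, the values are distinct, $\theta'>\theta$, and the $b_i$ are computed at accuracy $\theta$.

**Lemma D.2.** *If $p_i(\theta')>p_i(\theta)$, then $b_i<b_j$ for all $j>i$.*

**Lemma D.3.** *We have $\sum_ip_i(\theta')\,b_i<\sum_ip_i(\theta)\,b_i$.*

*Proof of Theorem 4.5(i).* First let $\theta_A=\theta_H$. Given the algorithm's first candidate $i$ and its score $y$, the other scores are conditioned only to lie below $y$. By Lemma D.1, the algorithm's second candidate has conditional expected value less than $b_i$. Averaging gives $U_{AA}<U_{HH}$, and hence $W_A<W_H$.

For $\theta_A>\theta_H$, Lemma D.3 averaged over $\mathcal D$ gives $U_{AH}<U_{HH}$, that is, $V<W_H$.

We conclude as in Theorem 1 of Kleinberg and Raghavan (2021). By dominated convergence, $W_A$ and $V$ are continuous in $\theta_A$, and $W_A\to\bar x_1+\bar x_2>W_H$ as $\theta_A\to\infty$. Let $\theta^*>\theta_H$ be the first accuracy at which $W_A=W_H$. There we have $V<W_A$. So $V<W_A<W_H$ for $\theta_A$ slightly below $\theta^*$, and $A$ is the strict best response to $A$.

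Against $H$, the available set is independent of the firm's own ranking, given the values. With the noise fixed, the value of the firm's hire is nondecreasing in its accuracy, and it increases with positive probability. So $A$ is also the strict best response to $H$. ∎

*Proof of Theorem 4.5(ii).* Rescaling the values, we may assume $\theta_H=1$. We mix two value vectors.

*First vector: $(1,0,\dots,0)$.* Let $\alpha_r^A$ and $\alpha_r^H$ be the probabilities that the exceptional candidate is available after $r$ hires under all-$A$ and all-$H$. Let $\pi_r$ be the probability that a human then hires it. Thus
$$
V-W_H=\sum_{r=0}^{k-1}(\alpha_r^A-\alpha_r^H)\,\pi_r. \tag{7}
$$
We have $\alpha_{r+1}^H=\alpha_r^H(1-\pi_r)$.

Let $\theta_A=1$, so that $\alpha_1^A=\alpha_1^H$. Given the first $r\ge1$ algorithmic hires and their scores, the remaining scores are conditioned to lie below the $r$th score. Lemma D.1 therefore gives $\alpha_{r+1}^A>\alpha_r^A(1-\pi_r)$ for $1\le r\le k-2$. Since $k\ge3$, the sum (7) is positive.

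By continuity, there are $\theta_0>1$ and $\eta>0$ such that $V-W_H\ge\eta$ for $\theta_A\in[1,\theta_0]$. Also $W_A-W_H\ge-1$ at every accuracy.

*Second vector: $(0,\dots,0,-L)$.* Let $m=n-k$, and define
$$
G(z)=\mathbb P\Big(\varepsilon_0-z>\max_{1\le j\le m}\varepsilon_j\Big),\qquad \ell=G(L),
$$
with independent standard normal $\varepsilon_j$. Then $\ell\to0$ as $L\to\infty$. By Prékopa's theorem $G$ is log-concave, so
$$
G(\theta_0L)\le\ell\,\big(\ell/G(0)\big)^{\theta_0-1}=o(\ell).
$$

If the bad candidate is available, a human hires it with probability at most $\ell$, with equality at position $k$. Under all-$H$ it is therefore hired with probability between $(1-k\ell)\ell$ and $k\ell$. Under all-$A$ it is hired only if it outscores some $m$ others, which has probability at most $2^nG(\theta_AL)$.

For $\theta_A\ge1$, its availability probabilities under both profiles thus lie in $[1-2^n\ell,1]$. The analogue of (7) gives
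$$
|V-W_H|\le k2^nL\ell^2 .
$$
At $\theta_A=\theta_0$, the same bounds give $W_A-W_H\ge L\ell\,(1-o(1))$.

*The mixture.* Let $\mathcal D$ give the two vectors probabilities proportional to $L\ell/2$ and $1$. Up to the normalizing factor,
$$
V-W_H\ge L\ell\,(\eta/2-k2^n\ell)\quad\text{for }\theta_A\in[1,\theta_0],
$$
$$
W_A-W_H\ge L\ell\,(1/2-o(1))\quad\text{for }\theta_A=\theta_0 .
$$
Both bounds are positive for large $L$, and Lemma A.2 completes the proof. ∎

### D.3 Proofs of the core lemmas

*Proof of Lemma D.1.* Let $\lambda=f/F$. Since $\lambda'(z)=-\lambda(z)(z+\lambda(z))$,
$$
(\log\lambda)''(z)=-\big(1-z\lambda(z)-\lambda(z)^2\big)=-\mathrm{Var}(\varepsilon\mid\varepsilon<z)<0 .
$$
The density of the event that $j$ wins in $S$ with score $y$ is $\lambda(y-\theta x_j)\prod_{l\in S}F_l(y)$. Therefore
$$
\mu_S(y)=\frac{\sum_{j\in S}x_j\,\lambda(y-\theta x_j)}{\sum_{j\in S}\lambda(y-\theta x_j)} .
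$$
Its derivative is the covariance of $x_j$ and $(\log\lambda)'(y-\theta x_j)$ under these weights. The second quantity is strictly increasing in $x_j$. So $\mu_S'\ge0$, with strict inequality unless all values in $S$ agree. The second claim follows because $M_S$ has a positive density on the real line. ∎

*Proof of Lemma D.2.* The set of pairs $(\theta,\varepsilon)$ for which $i$ is ranked first is convex, so $p_i$ is log-concave by Prékopa's theorem. The hypothesis thus implies that $p_i$ has a positive derivative at $\theta$.

Let $S=[n]\setminus\{i\}$. Differentiating $p_i(\theta)=\int f(z)\prod_{l\ne i}F(z+\theta(x_i-x_l))\,dz$ gives
$$
0<\frac{dp_i}{d\theta}=\mathbb E\big[(x_i-X_S)f_i(M_S)\big]=\mathbb E\big[(x_i-\mu_S(M_S))f_i(M_S)\big]. \tag{8}
$$

Fix $j>i$ and define $\omega(y)=1-F_i(y)/F_j(y)\in(0,1)$. The ratio
$$
\frac{\omega(y)}{f_i(y)}=\frac1{F_j(y)}\int_0^{\theta(x_i-x_j)}e^{-s(y-\theta x_i)-s^2/2}\,ds
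$$
is positive and decreasing in $y$. By Lemma D.1, $x_i-\mu_S(y)$ is nonincreasing. These two functions therefore have nonnegative covariance under the law of $M_S$ reweighted by $f_i$. Both have positive mean under this law, the second by (8). Hence their product has positive mean, that is,
$$
\mathbb E\big[(x_i-X_S)\,\omega(M_S)\big]>0. \tag{9}
$$

Let $R=[n]\setminus\{i,j\}$. Split (9) according to whether the winner in $S$ lies in $R$ or equals $j$. Using $F_j\,\omega=F_j-F_i$, we obtain
$$
\mathbb E\big[(x_i-X_R)(F_j-F_i)(M_R)\big]+(x_i-x_j)\,\mathbb E\big[\omega(Y_j)\mathbf 1\{Y_j>M_R\}\big]>0. \tag{10}
$$

On the other hand, $u(R\cup\{l\})=u(R)+\mathbb E[(x_l-X_R)(1-F_l(M_R))]$ for $l\in\{i,j\}$. Since $b_j=u(R\cup\{i\})$ and $b_i=u(R\cup\{j\})$,
$$
b_j-b_i=\mathbb E\big[(x_i-X_R)(F_j-F_i)(M_R)\big]+(x_i-x_j)\,\mathbb P(Y_j>M_R).
$$
As $\omega\le1$, this is at least the left side of (10), and so it is positive. ∎

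*Proof of Lemma D.3.* Let $I$ and $I'$ be the first-ranked candidates at accuracies $\theta$ and $\theta'$, computed from the same noise. Then $I'\le I$ almost surely. Moreover, $I'=1<I$ with positive probability: this happens when
$$
\theta(x_1-x_2)<\varepsilon_2-\varepsilon_1<\theta'(x_1-x_2)
$$
and all other noise terms are sufficiently low. Hence $p_1(\theta')>p_1(\theta)$.

Define $\underline b_i=\min_{j\ge i}b_j$, which is nondecreasing in $i$. By Lemma D.2, $\underline b_1<\underline b_2$, and $b_i=\underline b_i$ whenever $p_i(\theta')>p_i(\theta)$. For every other $i$ we have $p_i(\theta')-p_i(\theta)\le0$ and $b_i\ge\underline b_i$. Therefore
$$
\sum_i\big(p_i(\theta')-p_i(\theta)\big)b_i\le\sum_i\big(p_i(\theta')-p_i(\theta)\big)\underline b_i=\mathbb E\big[\underline b_{I'}-\underline b_I\big]<0 .
$$
∎
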